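\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{On recovery from decimated samples under branching spectrum degeneracy: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's theorem on square-summable sequences with branching spectrum degeneracy. These sequences are dense in $\ell_2$, and each is determined within the class by its terms at the multiples of a given integer $m$. If the width of the spectrum gaps and a norm bound are known, then any finite set of terms can be recovered robustly from finitely many of these samples. The original proof constructs and estimates a special family of transfer functions. We replace this construction by one orthogonal projection and the sum of a geometric progression.
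\end{abstract}

\section{Introduction}
This paper concerns reconstruction of a sequence when only every $m$th term is observed. In the classical Sampling Theorem \cite{Sh}, sparser sampling has to be paid for by a narrower spectrum band. There are several ways to save samples. An oversampled function is determined by its past samples \cite{V}, and certain perturbations of the integers are uniqueness sets for spectra of arbitrarily large measure \cite{La}. Stable sampling below the critical rate, however, is impossible \cite{La2}.

For every $m\ge1$, Dokuchaev \cite{D16} found a class of sequences $\wt x\in\ell_2$ such that
\begin{itemize}
\item[(i)] $\wt x$ is determined by the samples $\wt x(mk)$, and recovery of a finite part of $\wt x$ tolerates truncation and a small noise, whose admissible level depends on $\wt x$;
\item[(ii)] the class is dense in $\ell_2$.
\end{itemize}
Its members are obtained by interlacing $2m-1$ sequences with periodic spectrum gaps.

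Almost all the work in \cite{D16} goes into (i). It rests on the transfer functions
\[
z^n\Bigl(1-\exp\Bigl[-\frac{\gamma}{z^{\mu}+1-\gamma^{-r}}\Bigr]\Bigr)^n,\qquad \gamma\to+\infty .
\]
One takes their Hardy space properties from \cite{D12}, determines which coefficients vanish, splits the circle into regions depending on $\gamma$, passes to the limit, and finally truncates an infinite kernel. The later variants of the theorem in \cite{D18,D19,D20} rely on predictors of the same type.

The underlying fact, that a spectrum gap implies predictability, is classical and can be reached in other ways. It follows from Szeg\H{o}'s theorem (see \cite{B}) and from Runge's theorem \cite[Section 3]{BSW}, but then the quoted theorem does the work. Romanov and Ordentlich \cite{RO} prove it by building a one-step predictor from rescaled Chebyshev polynomials.

The present proof does not design a predictor, and it uses no complex analysis, special polynomials, or aliasing formula. The error of the best linear prediction is orthogonal to its own shifts. Hence an alternating sum of $n$ shifts has $\sqrt n$ times the norm of the error. Outside the spectrum gaps, the same sum is a geometric progression, bounded independently of $n$. So the error is zero. This argument (Lemma \ref{L}) gives estimates that are finite and involve only observed samples. Uniqueness and robustness both follow from it directly.

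Orthogonality of the prediction error to its shifts is the classical device of Wold \cite{W} and of Helson and Lowdenslager \cite{HL,H}. There, it leads to the Wold decomposition or, through the uniqueness theorem for Fourier coefficients, to a function of constant modulus. For the gaps considered here, the geometric progression is enough. We claim no novelty for the statement of Lemma \ref{L}, and our density argument is the construction of \cite{D16} in a shorter form. The contribution is the resulting self-contained proof of Theorems 1--4 of \cite{D16}.

\subsubsection*{Some definitions}
We write $\ell_2$ for the space of square-summable complex sequences on $\ZZ$, and $\Ind_A$ for the indicator of a set $A$. The Z-transform of $x\in\ell_2$ is denoted by the corresponding capital letter. On the unit circle it is the $L_2$ function $X(e^{i\omega})=\sum_k x(k)e^{-ik\omega}$, and
\begin{equation}\label{inv}
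x(k)=\frac1{2\pi}\int_{-\pi}^{\pi}X(e^{i\omega})e^{ik\omega}\,d\omega,\qquad
\|x\|_{\ell_2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|X(e^{i\omega})|^2\,d\omega .
\end{equation}
A half-line is a set $\{k\in\ZZ:k\le s\}$ or $\{k\in\ZZ:k\ge s\}$, where $s\in\ZZ$.

\section{The main results}
Fix an integer $m\ge1$, and let $D=\{-m+1,\dots,m-1\}$.

\subsection*{Branching spectrum degeneracy for sequences}
The following notions are those of \cite{D16}.

\begin{definition}
A branching process is a family $\{x_d\}_{d\in D}$ in $\ell_2$ such that $x_d(k)=x_0(k)$ whenever $dk\le0$. Its representative branch is the sequence
\begin{equation}\label{rep}
\wt x(n)=x_{d(n)}\bigl(n+d(n)\bigr),\qquad n\in\ZZ,
\end{equation}
where $d(n)$ is the unique $d\in D$ with $n+d\in m\ZZ$ and $dn\ge0$.
\end{definition}
Thus every term of $\wt x$ has the form $x_d(mk)$, and $\wt x(mk)=x_0(mk)$.

For $\delta>0$ and an integer $\mu\ne0$, let $J_{\delta,\mu}$ consist of the points of $(-\pi,\pi]$ at distance at most $\delta$ from a real root $\omega$ of $e^{i\mu\omega}=-1$.\footnote{This is formula (1) of \cite{D16}, with angles taken modulo $2\pi$ and the misprint $s_{m,k}$ read as $s_{n,k}$.} Put
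\[
V(\delta,\mu)=\{x\in\ell_2:\ X(e^{i\omega})=0\ \text{ for a.e. }\omega\in J_{\delta,\mu}\}.
\]
Note that $V(\delta,-\mu)=V(\delta,\mu)$.

Fix any positive multiples $\mu_d$ of $m$, $d\in D$, for which the sets $J_{\delta,\mu_d}$ are pairwise disjoint when $\delta$ is small. For instance, $\mu_d=2^{m+d}m$ will do, since the roots are the odd multiples of $\pi/\mu_d$.

\begin{definition}
Let $\UU(\delta,m)$ be the set of branching processes with $x_d\in V(\delta,\mu_d)$ for all $d\in D$, and let $U(\delta,m)$ be the set of their representative branches. The members of $U=\bigcup_{\delta>0}U(\delta,m)$ are said to have branching spectrum degeneracy.
\end{definition}
The sets $U(\delta,m)$ are linear spaces that grow as $\delta$ decreases, so $U$ is a linear space. The next four theorems are numbered as in \cite{D16}.

\begin{theorem}\label{T1}
For any half-line $S$, a sequence $\wt x\in U$ is uniquely determined within $U$ by the samples $\{\wt x(mk)\}_{k\in S}$.
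\end{theorem}
This contains all three parts of Theorem 1 in \cite{D16}. Those parts state that a left tail of the samples determines $\wt x(n)$ for $n>0$, a right tail determines it for $n<0$, and the two tails together determine $\wt x$.

\begin{theorem}\label{T2}
Let $\{x_d\}$ be a branching process, and let $\eps>0$. For all sufficiently small $\delta>0$, there is $\{\wh x_d\}\in\UU(\delta,m)$ with $\max_d\|x_d-\wh x_d\|_{\ell_2}\le\eps$.
\end{theorem}

\begin{theorem}\label{T3}
The class $U$ is dense in $\ell_2$. More precisely, every $x\in\ell_2$ is the representative branch of a branching process $\{x_d\}$. For any such process,\footnote{This includes the process $\{\mathcal M_dx\}$ of \cite{D16}, in whose definition for $d<0$ the term $x(k+d)$ should read $x(k-d)$.} and any $\{\wh x_d\}$ as in Theorem \ref{T2}, the representative branch $\wt x$ of $\{\wh x_d\}$ satisfies $\|x-\wt x\|_{\ell_2}\le\eps\sqrt{2m-1}$.
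\end{theorem}

The last theorem deals with noise and truncation.

\begin{theorem}\label{T4}
Let $\delta,R,\eps>0$ and integers $M,s\ge1$ be given. There are an integer $N_0$, a number $\sigma>0$, and coefficients $a_{n,k}$ such that
\[
\max_{|n|\le M}\Bigl|\wt x(n)-\sum_{s\le|k|\le N_0}a_{n,k}\bigl(\wt x(mk)+\xi(mk)\bigr)\Bigr|<\eps
\]
whenever $\wt x$ is the representative branch of some $\{x_d\}\in\UU(\delta,m)$ with $\max_d\|x_d\|_{\ell_2}\le R$, and $\sup_k|\xi(k)|\le\sigma$.
\end{theorem}
Every $\wt x\in U$ is covered by some $\delta$ and $R$. Every noise with $\|\xi\|_{\ell_2}\le\sigma$ is allowed, and the same estimate can be used for every observation window $|k|\le N$ with $N\ge N_0$. Hence this contains Theorem 4 of \cite{D16}.

\begin{remark}{\rm
As in \cite{D16}, the estimate uses prior information on $\wt x$. For $m\ge2$, no single algorithm and noise level can serve all of $U$. Indeed, approximating $3\eps\Ind_{\{1\}}$ by Theorem \ref{T3} gives $\wt x\in U$ with $|\wt x(1)|>2\eps$ whose samples $\wt x(mk)$ have arbitrarily small $\ell_2$ norm. A small noise can cancel these samples, and then $\wt x$ cannot be told from zero.
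}\end{remark}

\section{Applications to sparse sampling in continuous time}
Let $\tau>0$ and $t_k=\tau k$. Let $B_\tau$ be the space of continuous $f\in L_2(\RR)$ whose Fourier transform $\int f(t)e^{-i\omega t}dt$ vanishes for $|\omega|>\pi/\tau$. By the Sampling Theorem, the relation $x(k)=f(t_k)$ is a linear bijection between $B_\tau$ and $\ell_2$, with
\begin{equation}\label{sh}
\|f\|_{L_2(\RR)}=\sqrt\tau\,\|x\|_{\ell_2},\qquad \sup_t|f(t)|\le\|x\|_{\ell_2}.
\end{equation}
Let $F\subset B_\tau$ correspond to $U$ under this bijection. Theorem 5 and Corollaries 1--2 of \cite{D16} then take the following form.

\begin{corollary}\label{C}
The class $F$ is dense in $B_\tau$ in both the $L_2$ norm and the uniform norm. For any half-line $S$, a function $\wt f\in F$ is determined within $F$ by $\{\wt f(t_{mk})\}_{k\in S}$. Under the assumptions of Theorem \ref{T4} on $\wt x(k)=\wt f(t_k)$ and on $\xi$, the values $\wt f(t_n)$, $|n|\le M$, are recovered with error less than $\eps$ from finitely many observations $\wt f(t_{mk})+\xi(mk)$.
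\end{corollary}

\section{Proofs}
One lemma serves for both Theorem \ref{T1} and Theorem \ref{T4}.

\begin{lemma}\label{L}
Let $\delta,\eps>0$, and let $\mu\ne0$ and $h\ge1$ be integers. There are finitely many numbers $c_h,\dots,c_L$ such that
\begin{equation}\label{pred}
\Bigl|x(k)-\sum_{j=h}^{L}c_j\,x(k+j\mu)\Bigr|\le\eps\|x\|_{\ell_2}
\qquad\text{for all } x\in V(\delta,\mu),\ k\in\ZZ .
\end{equation}
\end{lemma}

{\em Proof of Lemma \ref{L}.} Let $K=(-\pi,\pi]\setminus J_{\delta,\mu}$ and $w(\omega)=e^{i\mu\omega}$. Since $K$ stays away from the zeros of $1+w$, there is $\rho>0$ such that $|1+w|\ge\rho$ on $K$. In the space $L_2(K,d\omega/2\pi)$, with norm $\|\cdot\|$, let $H_j$ be the closed linear span of $w^j,w^{j+1},\dots$ Multiplication by $w$ is unitary, and $H_j=w^jH_0$.

Let $u\in H_0$ be the constant function $1$ minus its orthogonal projection onto $H_1$. For $j\ge1$, we have $w^ju\in H_1$, so $w^ju\perp u$. Therefore $u,wu,w^2u,\dots$ are pairwise orthogonal and have equal norms. For every $n\ge1$,
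\[
\sqrt n\,\|u\|=\Bigl\|\sum_{j=0}^{n-1}(-w)^ju\Bigr\|
=\Bigl\|\frac{1-(-w)^n}{1+w}\,u\Bigr\|\le\frac2\rho\,\|u\| .
\]
Hence $u=0$, that is, $H_0=H_1$. Multiplying by powers of $w$, we get $H_0=H_1=\dots=H_h$. So $1\in H_h$, and some finite sum satisfies $\|1-\sum_{j=h}^Lc_jw^j\|\le\eps$. By (\ref{inv}), the left side of (\ref{pred}) equals
\[
\Bigl|\frac1{2\pi}\int_K\Bigl(1-\sum_{j=h}^Lc_jw^j\Bigr)X(e^{i\omega})e^{ik\omega}\,d\omega\Bigr|,
\]
which is at most $\eps\|x\|_{\ell_2}$ by the Cauchy--Schwarz inequality. $\Box$

\medskip
{\em Proof of Theorem \ref{T1}.} First, if $x\in V(\delta,\mu_d)$ and $x(mk)=0$ for all $k$ in a half-line, then $x(mp)=0$ for every $p\in\ZZ$. Indeed, $m$ divides $\mu_d$, so we can choose the sign of $\mu=\pm\mu_d$ and a large $h$ such that $x(mp+j\mu)=0$ for all $j\ge h$. Then (\ref{pred}) gives $|x(mp)|\le\eps\|x\|_{\ell_2}$ for every $\eps>0$.

Now let $\wt x$ be the representative branch of $\{x_d\}\in\UU(\delta,m)$, and let $\wt x(mk)=0$ for $k\in S$. Since $x_0(mk)=\wt x(mk)$, the first paragraph shows that $x_0$ vanishes on $m\ZZ$. Each $x_d$ agrees with $x_0$ on a half-line, so it vanishes on $m\ZZ$ for the same reason. By (\ref{rep}), $\wt x=0$. As $U$ is a linear space, uniqueness follows. $\Box$

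\medskip
{\em Proof of Theorem \ref{T2}.} Take $\delta$ so small that the sets $J_{\delta,\mu_d}$ are disjoint. Define $g\in\ell_2$ and $\wh x_d$ by
\[
G(e^{i\omega})=\sum_{d\in D}X_d(e^{i\omega})\,\Ind_{J_{\delta,\mu_d}}(\omega),\qquad \wh x_d=x_d-g .
\]
The same sequence is subtracted from all branches, so $\{\wh x_d\}$ is a branching process. On $J_{\delta,\mu_d}$ we have $G=X_d$, so $\wh x_d\in V(\delta,\mu_d)$. Finally, $\|g\|_{\ell_2}\to0$ as $\delta\to0$, because the measure of each $J_{\delta,\mu_d}$ tends to zero. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}.} Put $x_d(k)=x(k-d)$ if $dk>0$, and $x_d(k)=x(k)$ otherwise. This is a branching process, and its representative branch is $x$ by (\ref{rep}). For any process representing $x$, formula (\ref{rep}) uses each term of each branch at most once. Hence
\[
\|x-\wt x\|_{\ell_2}^2\le\sum_{d\in D}\|x_d-\wh x_d\|_{\ell_2}^2\le(2m-1)\eps^2.\qquad\Box
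\]

\medskip
{\em Proof of Theorem \ref{T4}.} Fix $n$ with $|n|\le M$. Write $d=d(n)$ and $n+d=mp$, so that $\wt x(n)=x_d(mp)$. Let $\mu=-\mu_d$ if $n\ge0$, and $\mu=\mu_d$ if $n<0$. Put $h=|p|+s$, and consider the integers $k_j=p+j\mu/m$ for $j\ge h$. If $n\ge0$, then $d\ge0$ and $k_j\le-s$. If $n<0$, then $d\le0$ and $k_j\ge s$. In both cases,
\[
x_d(mp+j\mu)=x_0(mk_j)=\wt x(mk_j).
\]
Lemma \ref{L}, applied to $x_d$ with $\eps/(2R)$ in place of $\eps$, gives
\[
\Bigl|\wt x(n)-\sum_{j=h}^Lc_j\bigl(\wt x(mk_j)+\xi(mk_j)\bigr)\Bigr|\le\frac\eps2+\sigma\sum_{j=h}^L|c_j| .
\]
The numbers $L$, $c_j$, and $k_j$ do not depend on $\wt x$ or $\xi$. Set $a_{n,k_j}=c_j$ for $h\le j\le L$, and let the other $a_{n,k}$ be zero. There are finitely many $n$, so one $\sigma>0$ makes all the right sides less than $\eps$, and one $N_0$ bounds all the $|k_j|$ used. $\Box$

\medskip
{\em Proof of Corollary \ref{C}.} Apply Theorems \ref{T3}, \ref{T1}, and \ref{T4} to the sequences of values at the points $t_k$, and use (\ref{sh}). $\Box$

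\section{Discussion and future developments}
The proofs are now complete. We add three comments on their scope.
\begin{enumerate}
\item The recovery coefficients can be computed. Let $\beta=\pi-|\mu|\delta>0$; otherwise $V(\delta,\mu)=\{0\}$. The inner product of $w^j$ and $w^l$ in the proof of Lemma \ref{L} is $r_{j-l}$, where $r_0=\beta/\pi$ and $r_j=\sin(j\beta)/(\pi j)$ for $j\neq0$. For a given $L$, the best coefficients therefore solve
\[
\sum_{l=h}^Lr_{j-l}\,c_l=r_j,\qquad j=h,\dots,L,
\]
a system whose matrix was studied by Slepian \cite{Sl}. The squared error $\|1-\sum_jc_jw^j\|^2$ equals $r_0-\sum_jc_jr_j$. One increases $L$ until this number is at most $\eps^2$, and the search ends because $1\in H_h$.

\item In Theorem \ref{T4}, the bound on the branches can be replaced by $\|\wt x\|_{\ell_2}\le R$. To see this, replace each $x_d$ by $x_d\Ind_{m\ZZ}$, which changes neither the branching relations nor $\wt x$. The new transform is the average of the rotations of $X_d$ by the multiples of $2\pi/m$, so it still vanishes on $J_{\delta,\mu_d}$. The nonzero terms of the new $x_d$ form a subsequence of $\wt x$, so its norm is at most $\|\wt x\|_{\ell_2}$.

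\item Like the theorems of \cite{D16}, our argument gives no rate for $N_0$ or $\sigma$; for one-step prediction, a rate is given in \cite{RO}. The argument also uses the fact that the gaps are intervals, as they are in \cite{D16}. It does not cover the later variant \cite{D18}, in which the spectrum only decays rapidly near isolated points. It would be interesting to treat that case as briefly.
\end{enumerate}

\end{document}
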